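# The Tails of Standard and Adaptive MCMC for Student-type Targets: How Adaptation Adds Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the random walk Metropolis chain on $\mathbf R^d$ whose Gaussian proposal scale is tuned, without truncation, by the accept/reject indicators, with gain $\gamma_n=(n+1)^{-a}$, $0<a<1$. The target is of Student type with tail index $\nu$, and a unique scale $\theta_*$ gives the benchmark acceptance rate $p$. If $x\to\infty$ at most polynomially in $n$, we prove that $P(|X_n|>x)$ is asymptotic to the tail of the target multiplied by
$$E\big[\chi^2_\nu/\big(\chi^2_\nu+2(1-p)\gamma_nx^2/\theta_*^2\big)\big].$$
Thus the chain reproduces the target up to distance $n^{a/2}$, and beyond it has tail index $\nu+2$, whatever $p$, $a$ and $d$ are. On the logarithmic scale this index persists up to distance $\exp(cn^{1-a})$ for every $c<(1-p)/(1-a)$. Moments of order strictly between $\nu$ and $\nu+2$ grow like an explicit power of $n$, and those of order above $\nu+2$ grow like a stretched exponential. The standard chain, in comparison, reproduces the target up to distance $\sqrt n$.

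**Keywords and phrases:** Adaptive MCMC, heavy tails, tuning parameter, diffusion approximation, Bessel process.

**AMS Subject classification:** 60J22, 65C05, 65C40, 60F10

## 1 Introduction

The performance of a random walk Metropolis chain for a density $\psi$ depends on the scale of its proposals. Adaptive MCMC (AMCMC) learns such parameters during the run (see [9, 3, 11]). A simple rule enlarges the scale after an acceptance and reduces it after a rejection. Basak and Biswas [4, 5] studied a rule of this kind, suggested by P. Green, with gain $1/\sqrt n$. They derived a diffusion limit, and their simulations in [4] indicate that adaptation helps for the Cauchy and $t(2)$ targets.

For these targets the rule has a side effect. Far from the origin $\psi$ is nearly flat and almost every proposal is accepted, so the scale grows throughout each visit to the tails. We ask which tail the adaptive chain produces as a result.

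Earlier work does not answer this. Vihola [13] proved stability and a strong law for untruncated scale adaptation, driven by acceptance probabilities, when the target has compact support or super-exponential tails. Andrieu, Tadić and Vihola [1] obtained recurrence results that reach stretched-exponential tails. Atchadé and Fort [2] proved limit theorems for subgeometric kernels, using drift conditions uniform in the parameter or re-projections. Brown and Rosenthal [6] gave lower bounds on convergence rates that hold for all adaptation rules, and upper bounds for rapidly diminishing adaptation. Without adaptation, Jarner and Roberts [10] found the polynomial convergence rate for heavy-tailed targets. To our knowledge, the tail of an adaptive chain at time $n$ has not been determined before.

We determine it for the discrete time chain, for Student-type targets with a unique tuned scale. For example, take the standard Cauchy target and gain $1/\sqrt n$. Then $X_n$ converges in law to the target, but at polynomial distances beyond $n^{1/4}$ its tail decays like that of a $t(3)$ distribution. Moreover,
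$$EX_n^2\sim\frac{2\theta_*\,n^{1/4}}{\sqrt{\pi(1-p)}},\qquad \log EX_n^4\sim2(1-p)\sqrt n .$$

Section 2 defines the chain and describes the diffusion behind these results. Section 3 contains the main theorems, and Section 4 compares the adaptive and standard chains. Section 5 concludes. The longer derivations are in the Appendix.

## 2 Definition of the Adaptive chain and its behaviour in the tails

Fix $p,a\in(0,1)$ and put
$$q=1-p,\qquad \gamma_j=(j+1)^{-a},\qquad t_n=\sum_{j<n}\gamma_j\sim\frac{n^{1-a}}{1-a}.$$
The algorithm is the following. For $d=1$ and $a=1/2$ it is that of [4].

1. Fix $X_0\in\mathbf R^d$ and $\theta_0>0$.
2. Given the past, draw $Z_{j+1}\sim N(0,I_d)$, and then $\xi_{j+1}\sim Ber\big(\min\{1,\psi(X_j+\theta_jZ_{j+1})/\psi(X_j)\}\big)$.
3. Set $X_{j+1}=X_j+\theta_j\xi_{j+1}Z_{j+1}$ and $\theta_{j+1}=\theta_je^{\gamma_j(\xi_{j+1}-p)}$, and repeat.

Let $P_\theta$ be the Metropolis kernel with scale $\theta$, let $\alpha(x,\theta)$ be its acceptance probability at $x$, and let $\bar\alpha(\theta)=\int\alpha(x,\theta)\psi(x)dx$. We use two assumptions.

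**(A1)** $\psi$ is a positive $C^1$ probability density, and for some $\nu,\delta>0$,
$$\nabla\log\psi(x)=-(\nu+d)\,x/|x|^2+O(|x|^{-1-\delta})\quad\text{as }|x|\to\infty .$$

**(A2)** The equation $\bar\alpha(\theta)=p$ has a unique root $\theta_*$.

We may take $\delta<\min(1,\nu)$. Write $\langle x\rangle=1+|x|$. Integrating (A1) along rays shows that $\psi(x)\asymp\langle x\rangle^{-\nu-d}$, and that under $\psi$ the variable $|x|$ has density $(c_\psi+o(1))r^{-\nu-1}$ as $r\to\infty$, for some $c_\psi>0$. Hence
$$\Psi(r):=\psi(|x|>r)\sim c_\psi r^{-\nu}/\nu .$$
Throughout,
$$\kappa=\nu+2,\qquad \beta=\kappa/2+1,\qquad \lambda_n=2q\gamma_n/\theta_*^2,\qquad Y_j=X_j/\theta_j .$$
The constants $C,c>0$ may depend on the fixed data and on the exponents in use, but not on time or on the current state.

**Remark 1** *Spherical Student densities satisfy both assumptions. Indeed (A2) holds whenever the sets $K_s=\{\psi>s\}$ are convex, because $\bar\alpha(\theta)=E\int_0^\infty\mathrm{vol}(K_s\cap(K_s+\theta Z))ds$ is then strictly decreasing.*

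The following heuristic is not used in the proofs. In [4] the benchmark acceptance rate tends to one. Here we keep it fixed and view the chain at distances of order $\gamma_n^{-1/2}$, over times of order $\gamma_n^{-1}$. Rejections then disappear, and the radius $R$ and the scale follow
$$dR_t=-\frac{(\nu+1)\theta_t^2}{2R_t}dt+\theta_tdW_t,\qquad d\theta_t=q\theta_tdt .$$
So $R$ is a Bessel process run with the clock $\int\theta_t^2dt$. When the chain reaches distance $x$, the square of its scale has grown by an amount of order $\gamma_nx^2$. The time it spends there is inversely proportional to that square, which accounts for two extra powers of $x$.

## 3 Main Theorems

**THEOREM 1** *Assume (A1) and (A2). If $x_n\to\infty$ and $x_n\le n^A$ for some $A>0$, then*
$$P(|X_n|>x_n)\sim\Psi(x_n)\,E\Big[\frac{\chi^2_\nu}{\chi^2_\nu+\lambda_nx_n^2}\Big].\tag{3.1}$$
*In particular, this probability is asymptotic to $\Psi(x_n)$ if $\gamma_nx_n^2\to0$, and to*
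$$\frac{c_\psi\theta_*^2}{2q\gamma_n}\,x_n^{-\nu-2}\qquad\text{if }\gamma_nx_n^2\to\infty .$$

The proof rests on two propositions, which are derived in the Appendix.

**Proposition 1** *Assume (A1). There are $K>1$ and $c_0>0$ such that, for every real $k<\kappa$:*

*(a) $E\theta_n^k\le C$ and $E[\theta_n^k;\ \theta_n\notin[K^{-1},K]]\le C\gamma_n^{c_0}$.*

*(b) $E\theta_n^k|Y_n|^m\le C/\gamma_n$ whenever $\max(k,2)<m<\kappa$.*

*(c) $E\theta_n^k\langle Y_n\rangle^l\le C$ whenever $0\le l<\nu$.*

*If (A2) also holds, then:*

*(d) $(X_n,\theta_n)$ converges in law to $\psi\otimes\delta_{\theta_*}$.*

Since $|X_n|^k\le\theta_n^k(1+|Y_n|^m)$ for $0<k<m$, it follows that
$$E|X_n|^k\le C/\gamma_n\quad(0<k<\kappa),\qquad E|X_n|^l\le C\quad(0<l<\nu).\tag{3.2}$$

For $\sigma>0$ define
$$u(x)=|x|^{\kappa+2}e^{-|x|^2/2},\qquad Q(S)=2\beta\sigma^2S(\sigma^2+S)^{-\beta-1}.$$
Let $\tau_n$ be a random variable with $P(\tau_n>S)=(1+\lambda_nS)^{-1}$.

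**Proposition 2** *Assume (A1) and (A2). If $\sigma=\sigma_n\to\infty$ and $\sigma_n\le n^A$, then*
$$Eu(X_n/\sigma)\sim\frac{\kappa c_\psi}{2}\int_0^\infty Q(S)P(\tau_n>S)\,dS\asymp\frac{\sigma^{-\nu}}{1+\lambda_n\sigma^2}.\tag{3.3}$$

**Proof of Theorem 1.** Take $\tau_n$ and all chi-square variables independent, and let
$$\mu_n(dr)=c_\psi r^{-\nu-1}P(\tau_n\chi^2_\kappa>r^2)\,dr .$$
The measure $u(r/\sigma)r^{-\nu-1}dr$ has mass $2\sigma^{-\nu}$, and under its normalisation $r^2/\sigma^2$ is $\chi^2_4$. Therefore
$$\int u(r/\sigma)\mu_n(dr)=2c_\psi\sigma^{-\nu}P(\tau_n>\sigma^2\chi^2_4/\chi^2_\kappa).$$
The ratio $\chi^2_4/\chi^2_\kappa$ has density $\frac12\kappa\beta z(1+z)^{-\beta-1}$. Hence this integral equals the middle expression in (3.3).

Put $z_n=\lambda_nx_n^2$ and $N_n=x_n^{-\nu}/(1+z_n)$. Passing to subsequences, we may suppose that $z_n$ converges in $[0,\infty]$. Let $\rho_n$ and $\tilde\rho_n$ be the images of the law of $|X_n|$ and of $\mu_n$ under $r\mapsto r/x_n$, both divided by $N_n$. The density of $\tilde\rho_n$ is
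$$c_\psi r^{-\nu-1}E\Big[\frac{(1+z_n)\chi^2_\kappa}{\chi^2_\kappa+z_nr^2}\Big]\le Cr^{-\nu-1}(1+r^{-2}),$$
and it converges pointwise to a positive function.

By Proposition 2 with $\sigma=x_n/\sqrt{2s}$, the integrals of $r^{\kappa+2}e^{-sr^2}$ against $\rho_n$ and $\tilde\rho_n$ have the same finite limit for every $s>0$. Convergence of Laplace transforms implies vague convergence of measures [8, XIII.1, Theorem 2a]. So $\rho_n(1,B]-\tilde\rho_n(1,B]\to0$ for each $B>1$.

Proposition 2 holds for every admissible sequence $\sigma_n$. Thus, for any $A'$ and all large $n$,
$$P(\sigma<|X_n|\le2\sigma)\le C(\sigma/x_n)^{-\nu}N_n\qquad(x_n\le\sigma\le n^{A'}).$$
By (3.2), $P(|X_n|>n^{A'})=o(N_n)$ if $A'$ is large. A dyadic sum now gives $\rho_n(B,\infty)\le CB^{-\nu}+o(1)$, and the same bound holds for $\tilde\rho_n$. Hence $P(|X_n|>x_n)\sim\mu_n(x_n,\infty)$.

Finally, if $r$ has density $\nu r^{-\nu-1}$ on $(1,\infty)$, then $r^{-2}$ is Beta$(\nu/2,1)$, so $r^{-2}\chi^2_\kappa$ is $\chi^2_\nu$. Consequently
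$$\mu_n(x,\infty)=\frac{c_\psi}{\nu}x^{-\nu}P(\tau_n\chi^2_\nu>x^2),\tag{3.4}$$
which gives (3.1). ∎

The scale never exceeds $\theta_0e^{qt_n}$. The next theorem shows that the index $\nu+2$ persists almost up to that distance.

**THEOREM 2** *Assume (A1). If $\log x_n/\log n\to\infty$ and $\limsup\,(\log x_n)/t_n<q$, then*
$$\log P(|X_n|>x_n)\sim-(\nu+2)\log x_n .$$

**Proof.** The upper bound follows from (3.2) and Markov's inequality.

For the lower bound, fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)\limsup(\log x_n)/t_n<q$. Put $m=\kappa+\varepsilon$. Choose $\eta$ so large that $k:=m+\eta<(1+\varepsilon)(\eta-\varepsilon)$, and define
$$M_j=\theta_j^k|Y_j|^m=\theta_j^\eta|X_j|^m,\qquad G_j=\big(M_j-R^m(1+\theta_j^k)\big)_+ .$$
If $G_j>0$, then $|X_j|\ge R\max(1,\theta_j)$. Write $E_j$ for expectation given the past at time $j$. Since $m>\kappa$, Lemma 1(c) of the Appendix gives, on $\{G_j>0\}$ and for $R$ and $j$ large,
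$$E_jM_{j+1}\ge\big(1+(\eta-\varepsilon/2)q\gamma_j\big)M_j+c\theta_j^k .$$
Also $\theta_{j+1}^k\le(1+C\gamma_j)\theta_j^k$. Hence, for all large $j$ and in every state,
$$E_jG_{j+1}\ge e^{(\eta-\varepsilon)q\gamma_j}G_j .$$

Let $j$ be the largest index with $q(t_n-t_{j+1})\ge(1+\varepsilon)\log x_n$. Then $j\to\infty$ with $n$. By Proposition 1, the event $B$ that $(X_j,\log\theta_j)$ lies in a suitable fixed compact set has probability at least $1/2$. From that set, a single accepted move makes $G_{j+1}\ge1$ with probability at least $c$. Since $G_n\le|X_n|^k$, we obtain
$$E[|X_n|^k;B]\ge c\,x_n^{(1+\varepsilon)(\eta-\varepsilon)} .$$

On $B$ we have $|X_n|\le Cx_n^{1+\varepsilon}(1+\sum_{i\le n}|Z_i|)$. By Hölder's inequality,
$$E[|X_n|^k;B]\le x_n^k+P(|X_n|>x_n)^{1-\varepsilon}(Cnx_n^{1+\varepsilon})^k .$$
The term $x_n^k$ is negligible by the choice of $\eta$. Therefore
$$P(|X_n|>x_n)^{1-\varepsilon}\ge cn^{-k}x_n^{-(1+\varepsilon)(\kappa+2\varepsilon)}.$$
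Take logarithms, use $\log n=o(\log x_n)$, and let $\varepsilon\downarrow0$. ∎

**THEOREM 3** *Assume (A1) and (A2).*

*(a) If $0<r<\nu$, then $E|X_n|^r\to\int|x|^r\psi(x)dx$.*

*(b) If $\nu<r<\nu+2$ and $h=(r-\nu)/2$, then*
$$E|X_n|^r\sim\frac{\pi c_\psi}{2\sin\pi h}\,\frac{\Gamma(1+r/2)}{\Gamma(1+\nu/2)}\Big(\frac{\theta_*^2}{q\gamma_n}\Big)^h .$$

*(c) If $r>\nu+2$, then $\log E|X_n|^r\sim(r-\nu-2)\,qt_n$.*

**Proof.** Part (a) follows from Proposition 1(d) and (3.2).

For (b), write $E|X_n|^r=\int_0^\infty rx^{r-1}P(|X_n|>x)dx$. Bounded $x$ contribute $O(1)$. For large $A$, the range $x>n^A$ contributes $o(1)$, by (3.2) with $k\in(r,\kappa)$. In between, Theorem 1 applies uniformly, because it holds along every sequence. Thus
$$E|X_n|^r\sim\frac{rc_\psi}{\nu}E\int_0^\infty\frac{x^{2h-1}\chi^2_\nu}{\chi^2_\nu+\lambda_nx^2}dx=\frac{rc_\psi}{\nu}\,\frac{\pi}{2\sin\pi h}\,\lambda_n^{-h}E(\chi^2_\nu)^h .$$
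It remains to insert $E(\chi^2_\nu)^h=2^h\Gamma(r/2)/\Gamma(\nu/2)$.

For the lower bound in (c), apply Theorem 2 with $x_n=e^{(q-\varepsilon)t_n}$ and let $\varepsilon\downarrow0$. For the upper bound, note that $E|X_n|^N\le C(ne^{qt_n})^N$ for every $N$. Interpolating between this and (3.2) gives
$$\limsup_n\frac{\log E|X_n|^r}{t_n}\le\frac{qN(r-k)}{N-k}\qquad(0<k<\kappa<r<N).$$
Let $N\to\infty$ and $k\uparrow\kappa$. ∎

## 4 Comparison between Adaptive and Standard MCMC

Let $X_n^\circ$ be the standard chain, with a fixed scale $\theta$ and a fixed starting point. The next result is the Metropolis counterpart of the cut-off known for diffusion in a logarithmic potential [7]. Its proof is in Section 6.6.

**Proposition 3** *Assume (A1). If $x_n\to\infty$ and $x_n=O(\sqrt n)$, then*
$$P(|X_n^\circ|>x_n)\sim\Psi(x_n)\,P(n\theta^2\chi^2_\nu>x_n^2).$$
*Moreover, $E|X_n^\circ|^m=O(n^{m/2})$ for every even $m$.*

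Comparing this with (3.4), the two tail formulas differ only in that $n\theta^2$ is replaced by $\tau_n$. The median of $\tau_n/\theta_*^2$ is $1/(2q\gamma_n)$. So with gain $1/\sqrt n$, the adaptive chain after $n$ steps reproduces the target only as far out as a standard chain does after a number of steps of order $\sqrt n$.

| Distance $x=n^b$ | Standard | Adaptive |
|---|---|---|
| $0<b<a/2$ | $\to1$ | $\to1$ |
| $a/2<b<1/2$ | $\to1$ | $\sim\dfrac{\nu\theta_*^2}{2q}n^{a-2b}$ |
| $b>1/2$ | $o(n^{-N})$ for every $N$ | $\sim\dfrac{\nu\theta_*^2}{2q}n^{a-2b}$ |

Table 1: Probability of lying beyond distance $x$ at time $n$, divided by $\Psi(x)$, under (A1) and (A2).

Adaptation therefore makes very distant points more likely and intermediate ones less likely. In total variation the loss dominates. Taking $x_n=\gamma_n^{-1/2}$ in Theorem 1 gives
$$\liminf_n\ n^{a\nu/2}\,\|\mathrm{Law}(X_n)-\psi\|_{TV}>0 .$$
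For one-dimensional power-law targets the standard chain has polynomial rate $\nu/2$ [10]. With the gain of [4], the exponent of the adaptive chain is at most half of this, even if the chain is started with $\theta_0=\theta_*$. This is an asymptotic statement, and it leaves intact the benefit of correcting a badly chosen $\theta_0$.

## 5 Conclusion

Under (A1) and (A2), acceptance-driven adaptation learns the intended scale and converges in law to the target. Yet at time $n$ it has tail index $\nu+2$ from distance $n^{a/2}$ out to stretched-exponential distances. Changing $p$ or $a$ moves the ends of this range without changing the index.

Several questions remain. We have not proved a matching upper bound in total variation, nor treated the moments of order exactly $\nu$ and $\nu+2$. Our results concern the law of $X_n$, and the effect on ergodic averages is still to be studied. Heavy-tailed proposals and the gain $1/n$ also need separate arguments.

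## 6 Appendix

In one-step computations, $x,\theta,y=x/\theta,\gamma,\alpha$ denote the values at time $j$, and a prime on $X$, $\theta$ or a function of them refers to time $j+1$. At any fixed time $\log\theta_j$ is bounded and $X_j$ has all moments, so the expectations below are finite.

### 6.1 One-step estimates

Define
$$\mathcal Lf=\tfrac12\Delta f-\tfrac12(\nu+d)\,x\cdot\nabla f/|x|^2,\qquad \mathcal Lf(0)=0 .$$
On radial functions, $\mathcal Lf=\frac12r^{\nu+1}(r^{-\nu-1}f')'$. In particular $\mathcal L|x|^m=\frac12m(m-\kappa)|x|^{m-2}$, which vanishes for $m=\kappa$.

**Lemma 1** *Assume (A1).*

*(a) $1-\alpha\le C\theta/\langle x\rangle$ and $\alpha\le C(\langle x\rangle/\theta)^d$.*

*(b) Let $m\ge2$, $f(0)=0$, and $|\nabla^if(x)|\le|x|^{m-i}$ for $x\ne0$ and $0\le i\le3$. Then*
$$|P_\theta f-f-\theta^2\mathcal Lf|(x)\le C\theta^m\langle y\rangle^{m-2}\big(\langle y\rangle^{-1}+\langle x\rangle^{-\delta}\big)\le C\theta^m(1+\theta^{-\delta})\langle y\rangle^{m-2-\delta}.$$

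*(c) Let $m>2$, $k\in\mathbf R$ and $M=\theta^k|y|^m$. For each $\varepsilon>0$ there is $R\ge1$ such that, for large $j$ and $|x|\ge R\max(1,\theta)$,*
$$\Big|\frac{E_jM'}{M}-1-(k-m)q\gamma-\frac{m(m-\kappa)}{2|y|^2}\Big|\le\varepsilon(\gamma+|y|^{-2}).$$
*If also $k<m<\kappa$, then for large $j$ and in every state,*
$$E_jM'\le(1-c\gamma)M-c\theta^k|y|^{m-2}+C(\theta^k+\theta^{k-m}).\tag{6.1}$$

**Proof.** (a) Put $h=\theta Z$. If $|h|\le\langle x\rangle/2$, the logarithm of the acceptance ratio is $O(|h|/\langle x\rangle)$. The opposite event has probability $O(\theta/\langle x\rangle)$. This proves the first bound. For the second,
$$\alpha\le C\theta^{-d}\int\min\{1,(\langle x\rangle/\langle z\rangle)^{\nu+d}\}dz\le C\theta^{-d}\langle x\rangle^d .$$

(b) For $|y|\le1$ every term on the left is $O(\theta^m)$. Let $|y|>1$, and put
$$b=-(\nu+d)x/|x|^2,\qquad e=|h|^2/|x|^2+|h||x|^{-1}\langle x\rangle^{-\delta}.$$
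For $|h|\le|x|/2$ the move is accepted with probability $1+\min(0,b\cdot h)+O(e)$. The product of this with $f(x+h)-f(x)$ is
$$\nabla f\cdot h+\tfrac12h^T\nabla^2f\,h+(\nabla f\cdot h)\min(0,b\cdot h)+O(|x|^{m-1}|h|e).$$
By the symmetry of $h$, the three explicit terms have total expectation $\theta^2\mathcal Lf$. The remainder obeys the stated bound. Gaussian tails show that the event $|h|>|x|/2$ contributes $O(\theta^m|y|^{m-3})$. The last inequality uses $\langle y\rangle\le\langle x\rangle\max(1,\theta^{-1})$.

(c) A rejection leaves $x$ unchanged, so
$$E_jM'=e^{(k-m)q\gamma}\theta^{k-m}\big[P_\theta|\cdot|^m(x)+(1-\alpha)(e^{-(k-m)\gamma}-1)|x|^m\big].$$
By (a) and (b), for $|y|\ge1$ the expression to be estimated is $O(\gamma^2+\gamma/|y|+|y|^{-3}+|y|^{-2}\langle x\rangle^{-\delta})$. This proves the first claim, and also (6.1) for $|x|\ge R\max(1,\theta)$. In the remaining region both $E_jM'$ and $\theta^k|y|^{m-2}$ are $O(\theta^k+\theta^{k-m})$. ∎

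### 6.2 Moments: Proposition 1(a)–(c)

Since $a<1$, we have $\gamma_{j+1}/\gamma_j=1+o(\gamma_j)$. By induction, for any real $s$,
$$v_{j+1}\le(1-c\gamma_j)v_j+C\gamma_j^{1+s}\ \text{ for all large }j\quad\Longrightarrow\quad v_j\le C'\gamma_j^s.\tag{6.2}$$

**Small scales.** Choose $\theta_-$ so that $\alpha\ge p+q/2$ whenever $\theta\le\theta_-$. For $b>0$ let $\zeta=(\theta^{-b}-\theta_-^{-b})_+^2$. As a function of $\log\theta$, it has derivative at most $-2b\zeta$, vanishing for $\theta\ge\theta_-$, and second derivative $O(\theta^{-2b})=O(1+\zeta)$. Hence
$$E_j\zeta'\le(1-bq\gamma)\zeta+C\gamma^2(1+\zeta).$$
By (6.2), $E\zeta_j\le C\gamma_j$. So all negative moments of $\theta_j$ are bounded, and $E[\theta_j^{-2b};\theta_j\le\theta_-/2]\le C\gamma_j$.

**A corrector for large scales.** We construct a function
$$H=V-\eta W,\qquad V(y)=\tfrac2\nu|y|^2,\qquad W(y)=\min(W_0,|y|^{-d}),$$
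and a constant $K_0$ such that, writing $\mathcal DH=E_jH(X'/\theta)-H(y)$,
$$\mathcal DH+\alpha\le p/2\qquad\text{for all }x\text{ and all }\theta\ge K_0.\tag{6.3}$$

For $\theta\ge1$, Lemma 1(b) shows that $\mathcal DV+\alpha$ is at most some $C_1$ everywhere, and at most $0$ for $|y|\ge R$ with $R$ large. For $|y|\le1$, Cauchy–Schwarz gives $\mathcal DV\le C\alpha^{1/2}$, and $\alpha\le C(|y|+1/\theta)^d$. So there is $r_0\in(0,1)$ such that $\mathcal DV+\alpha\le p/4$ when $|y|\le r_0$ and $\theta\ge1/r_0$.

Next,
$$-\mathcal DW=\alpha W(y)-E_j[\xi_{j+1}W(y+Z_{j+1})].$$
If $\theta^d\ge W_0$, then $\alpha W(y)\le C_2$, where $C_2$ does not depend on $W_0$. If $r_0\le|y|\le R$, a proposal with $|y+Z|\le r_0$ is accepted with probability at least $c$, since $\psi\asymp\langle x\rangle^{-\nu-d}$. In that case the subtracted expectation is at least $c\int_{|z|\le r_0}W(z)dz$, which tends to infinity with $W_0$.

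Take $\eta=p/(4C_2)$. Then take $W_0$ so large that $\eta$ times this lower bound exceeds $C_1$. With $K_0=\max(1/r_0,W_0^{1/d})$, inequality (6.3) holds in each of the three regions.

**Large scales.** We use a compound Lyapunov function, in the spirit of [1]. Fix $0<k<\kappa$ and $\max(k,2+\nu/2)<m<\kappa$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(0,K_0]$ and to $1$ on $[2K_0,\infty)$. Put
$$g_1(\theta)=\theta^k\phi(\theta),\qquad g(\theta)=\int_0^\theta g_1(s)\frac{ds}s\le\frac{g_1(\theta)}k,\qquad F=g(\theta)+\gamma g_1(\theta)H(y).$$
We have $H(e^sz)-H(z)=O(|s|\langle z\rangle^2)$ for $|s|\le1$, and $\gamma_{j+1}-\gamma_j=O(\gamma_j^2)$. Taylor expansion and (6.3) therefore give
$$E_jF'=F+\gamma g_1(\alpha-p+\mathcal DH)+O(\gamma^2\theta^k\langle y\rangle^2)\le(1-c\gamma)F+C\gamma^2\theta^k\langle y\rangle^2$$
for every $0<c\le pk/2$.

Let $c_0=\min(\nu,1)/10$ and $\hat F=F+\gamma^{1+c_0}M$, with $M=\theta^k|y|^m$. Note that
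$$|y|^2\le\gamma^{-1/2}+\gamma^{(m-2)/4}|y|^m,\qquad (m-2)/4>c_0 .$$
Adding $\gamma^{1+c_0}$ times (6.1) thus yields, for large $j$,
$$E_j\hat F'\le(1-c\gamma)\hat F+C\gamma^{1+c_0}(\theta^k+\theta^{k-m}).$$
Since $H$ is bounded below, $g\le\hat F+C\gamma\theta^k$. Since $\theta^k\le C(1+g)$, it follows that $\theta^k\le C(1+\hat F)$ for large $j$. The negative moments of $\theta_j$ are bounded, so (6.2) gives $E\hat F_j\le C\gamma_j^{c_0}$.

Hence $E\theta_j^k\le C$ and $Eg(\theta_j)\le C\gamma_j^{c_0}$. Also $g\ge c\theta^k$ for $\theta\ge4K_0$. Together with the estimate for small scales, this proves (a) with $K=\max(4K_0,2/\theta_-)$. Part (b) follows from (a), (6.1) and (6.2).

**Part (c).** Fix $\max(k,l+2)<m<\kappa$ and $L\ge1$. Let $c<1$ be as in (6.1), and put
$$T_j=L^2+\tfrac{2c}m(n-j),\qquad v_j=\min(\theta_j^k,\ M_jT_j^{-m/2}).$$
If $|y|^2\ge T_j$, then $v_j=\theta^k$ and $E_jv_{j+1}\le e^{|k|\gamma}v_j$. Otherwise (6.1) gives
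$$E_jM'\le(1-c/T_j)M+C(\theta^k+\theta^{k-m}),$$
while $(T_{j+1}/T_j)^{m/2}\ge1-c/T_j$ by Bernoulli's inequality. Combining the two cases and using (a),
$$Ev_{j+1}\le e^{|k|\gamma_j}Ev_j+CT_{j+1}^{-m/2}.$$
Start at $j=n-\lceil1/\gamma_n\rceil$. There $\gamma_j^{-1}\le CT_j$, so (b) gives $Ev_j\le CT_j^{1-m/2}\le CL^{2-m}$. Iterating,
$$E[\theta_n^k;|Y_n|\ge L]\le Ev_n\le CL^{2-m}.$$
Since $l<m-2$, integration in $L$ proves (c). ∎

### 6.3 Convergence: Proposition 1(d)

We freeze the scale, as in [11]. The distance $\|P_\theta^N(x,\cdot)-\psi\|_{TV}$ decreases to $0$ for every $(x,\theta)$, because $P_\theta$ is an irreducible, aperiodic Metropolis kernel [12]. This distance is continuous in $(x,\theta)$: the measure $P_\theta^N(x,\cdot)$ consists of an atom of mass $(1-\alpha)^N$ and a density that varies continuously in $L^1$. By Dini's theorem the convergence is uniform on compact sets.

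Changing $\log\theta$ by $s$ changes $P_\theta(x,\cdot)$ in total variation, and $\alpha(x,\theta)$, by $O(|s|)$ uniformly in $x$. So the law of $X_n$ given the past at time $n-N$ is within $CN^2\gamma_{n-N}$ of $P^N_{\theta_{n-N}}(X_{n-N},\cdot)$.

Put $\ell_j=\log(\theta_j/\theta_*)$. By (a) and (3.2), the pairs $(X_j,\ell_j)$ are tight and $\ell_j^2$ is uniformly integrable. Letting $n\to\infty$ and then $N\to\infty$, we find that $X_n$ converges in law to $\psi$ and that $E[\ell_n(\alpha(X_n,\theta_n)-\bar\alpha(\theta_n))]\to0$. Therefore
$$E\ell_{j+1}^2-E\ell_j^2=-2\gamma_j\big\{E[\ell_j(p-\bar\alpha(\theta_j))]+o(1)\big\}.$$

The function $\bar\alpha$ is continuous, with limits $1$ at zero and $0$ at infinity. By (A2), $\ell\,(p-\bar\alpha)$ is positive except at $\theta_*$. By uniform integrability, $E\ell_j^2\ge\varepsilon$ thus forces the braces to exceed some $c(\varepsilon)>0$ for large $j$. Since $\sum\gamma_j=\infty$ and the increments tend to zero, $E\ell_j^2\to0$. ∎

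### 6.4 A flux identity

Let $D_\theta(x)=P_\theta|\cdot|^\kappa(x)-|x|^\kappa$. This is continuous in $(x,\theta)$, and Lemma 1(b) gives
$$|D_\theta(x)|\le C\theta^\kappa(1+\theta^{-\delta})\langle y\rangle^{\nu-\delta}.\tag{6.4}$$
We claim that
$$\int D_\theta\,\psi\,dx=\kappa c_\psi\theta^2/2.\tag{6.5}$$

Let $f=|x|^\kappa e^{-|x|^2/2L^2}$. As $L\to\infty$, the function $P_\theta f-f-\theta^2\mathcal Lf$ tends pointwise to $D_\theta$. By Lemma 1(b) it is dominated by a multiple of $\langle x\rangle^{\nu-\delta}$. Invariance of $\psi$ gives $\int(P_\theta f-f)\psi=0$, so
$$\int D_\theta\psi=-\theta^2\lim_{L\to\infty}\int\psi\,\mathcal Lf .$$
Now $r^{-\nu-1}f'(r)=(\kappa-r^2/L^2)e^{-r^2/2L^2}$. Substituting $r=Lz$ and using dominated convergence,
$$\int\psi\,\mathcal Lf\to\frac{c_\psi}2\int_0^\infty\frac{d}{dz}\big[(\kappa-z^2)e^{-z^2/2}\big]dz=-\frac{\kappa c_\psi}2 .$$
This proves (6.5).

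### 6.5 Proof of Proposition 2

Put $\Lambda=\min(\sigma^2,\gamma_n^{-1})$. The substitution $S=\sigma^2z$ shows that the integral in (3.3) has order $\sigma^{-\nu}/(1+\lambda_n\sigma^2)\asymp\sigma^{-\kappa}\Lambda$. We call a term *negligible* if it is $o(\sigma^{-\kappa}\Lambda)$.

**Step 1: the test function.** For $S\ge0$ let $T=\sigma^2+S$, $w=\sigma^2/T$ and $v=|x|/\sqrt T$, and define
$$U(x,S)=wv^\kappa\big[2\beta(1-w)+wv^2\big]e^{-v^2/2}.$$
Then $U(x,0)=u(x/\sigma)$.

For radial $g$ we have $\mathcal L(r^\kappa g)=\frac12r^\kappa(g''+(2\beta-1)g'/r)$, which is the classical duality for Bessel processes. Hence $f_T=|x|^\kappa T^{-\beta}e^{-|x|^2/2T}$ solves $\partial_Tf_T=\mathcal Lf_T$. Since $U=2\beta\sigma^2f_T+2\sigma^4\partial_Tf_T$, we get $\partial_SU=\mathcal LU$.

Write $U=Q(S)|x|^\kappa+\tilde U$, so that
$$\tilde U=2\beta w(1-w)v^\kappa(e^{-v^2/2}-1)+w^2v^{\kappa+2}e^{-v^2/2},\qquad \mathcal L\tilde U=\partial_SU .$$
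With $m=\kappa+\delta/2$, direct differentiation gives
$$|\partial_S^iU|\le CwT^{-i}v^\kappa e^{-v^2/4}\quad(i\le2),\qquad |\nabla^i\tilde U|\le CwT^{-m/2}|x|^{m-i}\quad(i\le3).\tag{6.6}$$

**Step 2: telescoping.** Let
$$s_j=\sum_{i=j}^{n-1}e^{2q(t_i-t_j)},\qquad S_j=\theta_j^2s_j .$$
So $S_j$ is the total proposal variance up to time $n$ if every remaining move is accepted, and $S_n=0$. Put $S_+=S_j-\theta_j^2$. Then $S_{j+1}=S_+$ after an acceptance, and $S_{j+1}=e^{-2\gamma_j}S_+$ after a rejection.

Let $j_0=n-\lceil\gamma_n^{-1}\log^2n\rceil$. Since $a<1$, uniformly for $j_0\le j<n$,
$$\gamma_j\sim\gamma_n,\qquad s_j\sim s(n-j),\qquad s_j-1=(1+o(1))\,s(n-j-1),\tag{6.7}$$
where $s(N)=(e^{2q\gamma_nN}-1)/(2q\gamma_n)$. With $\Delta_j=E_jU(X_{j+1},S_{j+1})-U(X_j,S_j)$,
$$Eu(X_n/\sigma)=EU(X_{j_0},S_{j_0})+\sum_{j=j_0}^{n-1}E\Delta_j .$$
The first term is at most $C\sigma^2E\theta_{j_0}^{-2}/s_{j_0}$. It is negligible because $s_{j_0}\ge e^{c\log^2n}$.

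**Step 3: one step.** We have the exact decomposition
$$\begin{aligned}\Delta_j-Q(S_+)D_\theta(x)={}&(P_\theta\tilde U-\tilde U-\theta^2\mathcal L\tilde U)(x,S_+)\\&+\big[U(x,S_+)+\theta^2\partial_SU(x,S_+)-U(x,S_++\theta^2)\big]\\&+(1-\alpha)\big[U(x,e^{-2\gamma}S_+)-U(x,S_+)\big].\end{aligned}$$
Put $T_+=\sigma^2+S_+$, $\omega=\sigma^2T_+^{-\beta}\theta^\kappa$ and $l=\nu-\delta/2$. By Lemma 1(a), Lemma 1(b) and (6.6), the three terms on the right are bounded, respectively, by constant multiples of
$$\omega\Big(\frac{\theta^2}{T_+}\Big)^{\delta/4}(1+\theta^{-\delta})\langle y\rangle^l,\qquad \omega\Big(\frac{\theta^2}{T_+}\Big)^{1-\delta/4}|y|^l,\qquad \omega\gamma\langle y\rangle^{\kappa-1}.\tag{6.8}$$
For the second we used $v^\kappa e^{-v^2/4}\le Cv^l$, and for the third $1-\alpha\le C/\langle y\rangle$.

The event $\theta^2>T_+$ can occur only if $j=n-1$ and $\theta>\sigma$. On it, $Q(S_+)=0$ and $|\Delta_j|\le C$. Its probability is $O(\sigma^{-k})$ for every $k<\kappa$. This is negligible, because $\sigma\le n^A$ implies $\Lambda\ge\sigma^c$.

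Off this event, $\theta^2/T_+\le\min(1,2/s_j)$. Since $\sigma^2\le T_+$ and $\beta>2$, for any $\varepsilon\in(0,1/2)$ we have
$$\omega\le C\sigma^{-\kappa}(\sigma^2/s_j)^b\,\theta^{\kappa-2b}\qquad\text{for }b=\varepsilon\text{ and }b=2.\tag{6.9}$$

**Step 4: summing the errors.** For $k<\kappa$, Proposition 1 and Hölder's inequality for the measure $\theta_j^kdP$ give
$$\gamma_jE\theta_j^k\langle Y_j\rangle^{\kappa-1}+E\big[\theta_j^k\langle Y_j\rangle^l;\ \theta_j\notin[K^{-1},K]\big]\le C\gamma_j^{c_1},$$
where $c_1>0$ does not depend on $k$. For the first term, use parts (a) and (b) with $m\ge\kappa-1/2$. For the second, use parts (a) and (c) with the exponent $(l+\nu)/2$. We enlarge $K$ so that $K^{-1}<\theta_*<K$.

Let $e_j=\min\{(\sigma^2/s_j)^\varepsilon,(\sigma^2/s_j)^2\}$. By (6.4), (6.8), (6.9) and the bound $Q(S_+)\theta^\kappa\le2\beta\omega$, apart from the negligible event of Step 3,
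$$E\big|\Delta_j-Q(S_+)D_{\theta_j}(X_j)\mathbf 1_{\{K^{-1}\le\theta_j\le K\}}\big|\le C\sigma^{-\kappa}e_j\big(s_j^{-\delta/4}+\gamma_n^{c_1}\big).$$

For $\vartheta\in\{0,\delta/4\}$ we have
$$\sum_je_js_j^{-\vartheta}\le C\Lambda^{1-\vartheta}(1+\gamma_n\sigma^2)^\varepsilon .$$
If $\gamma_n\sigma^2\le1$, this follows from $s_j\ge n-j$. Otherwise it follows from (6.7) and $\sum_{N\ge1}(e^{2q\gamma_nN}-1)^{-\varepsilon-\vartheta}\le C/\gamma_n$.

The total error, divided by $\sigma^{-\kappa}\Lambda$, is thus at most
$$C(1+\gamma_n\sigma^2)^\varepsilon(\Lambda^{-\delta/4}+\gamma_n^{c_1}).$$
If $\gamma_n\sigma^2\le1$, the factor $(1+\gamma_n\sigma^2)^\varepsilon$ is bounded. If not, it is $O(n^{2A\varepsilon})$ and $\Lambda=\gamma_n^{-1}$. For small $\varepsilon$ the error is therefore negligible.

**Step 5: the main term.** On $\{K^{-1}\le\theta_j\le K\}$ the variables $D_{\theta_j}(X_j)$ are uniformly integrable, by (6.4) and (3.2). Also $|d\log Q/d\log S|\le\beta+1$. Hence Proposition 1(d), (6.5) and (6.7) give, uniformly for $j_0\le j<n$,
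$$E\big[Q(S_+)D_{\theta_j}(X_j);\ K^{-1}\le\theta_j\le K\big]=(1+o(1))\frac{\kappa c_\psi\theta_*^2}{2}\,Q\big(\theta_*^2s(n-j-1)\big).$$
The function $Q$ is unimodal, with maximum $O(\sigma^{-\kappa})$. So the sum over $j$ may be replaced by an integral over $N=n-j-1$, with negligible error. Extending that integral to infinity is also negligible, since $Q(S)\le2\beta\sigma^2S^{-\beta}$. Finally, $S=\theta_*^2s(N)$ satisfies $dS=\theta_*^2(1+\lambda_nS)dN$. This gives (3.3). ∎

### 6.6 Proof of Proposition 3

Lemma 1 and its proof remain valid with $\gamma=0$, for all $j$. Part (b) gives
$$E|X^\circ_{j+1}|^m\le E|X^\circ_j|^m+CE\langle X^\circ_j\rangle^{m-2},$$
and the moment bound follows by induction on even $m$.

The proof of Proposition 1(c), started at $j=0$, gives $\sup_jE|X_j^\circ|^l<\infty$ for $l<\nu$. Since $X_j^\circ$ converges in law to $\psi$, (6.4) and (6.5) give $ED_\theta(X_j^\circ)\to\kappa c_\psi\theta^2/2$.

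Repeat Section 6.5 with $j_0=0$, $s_j=n-j$ and $\Lambda=\min(\sigma^2,n)$, for any $\sigma\to\infty$. The initial term is $O(\sigma^{-\kappa})$, and so is each single main term. The third error in (6.8) vanishes. The other two have total expectation $O(\sigma^{-\kappa-\delta/2}\Lambda)$, because $T_+\ge\sigma^2$ and $\omega\le C\sigma^{-\kappa}\min\{1,(\sigma^2/s_j)^2\}$. Therefore
$$Eu(X_n^\circ/\sigma)=\frac{\kappa c_\psi}2\int_0^{n\theta^2}Q(S)dS+o(\sigma^{-\kappa}\Lambda).$$
This is $O(\sigma^{-\nu})$ for all large $\sigma$. When $\sigma=O(\sqrt n)$, it is the equivalence in (3.3) with $\tau_n=n\theta^2$.

The proof of Theorem 1 now applies with $N_n=x_n^{-\nu}$, along subsequences on which $x_n^2/n$ converges. The density of $\tilde\rho_n$ is at most $c_\psi r^{-\nu-1}$, and the dyadic bound holds for all $\sigma\ge x_n$. Formula (3.4) gives the result. ∎
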